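# The Cost of a Cure Threshold in the Yakovlev Promotion Time Cure Model: Minimax Exponents for an Exponential Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

In survival studies with a cure fraction, subjects who remain event-free beyond a threshold are commonly declared cured. This paper studies what that step costs in the semiparametric promotion time model of Lin and Huang (2019), and how far their root-$n$ rate for the baseline parameter extends. The baseline is exponential with rate $\gamma$, and the covariate effect is bounded and Hölder of order $0<s\le 1$ on $[0,1]^d$. The covariate density is bounded away from zero and infinity, and censoring is conditionally independent with hazard at most a constant times $e^{-\rho t}$. The density and the censoring hazard are unknown and may be rough in the covariate.

For thresholds $\zeta_0+a\log n$, $0\le a\le\infty$, we determine the minimax exponent for estimating $\gamma$. With $\sigma=s/d$, the root-$n$ rate is attainable if and only if $\sigma\ge 1/2$. For $\sigma<1/2$, a fixed threshold gives the exponent $2\sigma/(1+2\sigma)$. Longer follow-up improves it exactly when $\rho>\sigma\gamma$. The exponent then increases linearly in $a$ and reaches its maximum $(\sigma\gamma+\rho)/(\gamma+2\rho)$ at $a=(1-2\sigma)/(\gamma+2\rho)$. An estimator based on pairs of subjects attains these rates, and the lower bound matches them up to an arbitrarily small power of $n$.

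## 1 Introduction

In many clinical studies some patients never relapse, and the Kaplan–Meier curve ends in a plateau. Two standard descriptions of such data are the mixture cure model (Berkson and Gage (1952)) and the Yakovlev promotion time (YPT) cure model (Yakovlev and Tsodikov (1996); Chen et al. (1999); Zeng et al. (2006)),

$$P(T>t\mid X=x)=\exp\{-\theta(x)F(t;\gamma)\},\qquad \theta(x)=\exp\{m(x)\}. \tag{1}$$

Here $T$ is the event time, $X$ is the covariate, $F$ is a baseline distribution function, and $e^{-\theta(x)}$ is the cure rate.

Lin and Huang (2019) estimate $m$ by local polynomials and keep $F$ parametric. Their Theorem 3 states a root-$n$ rate for $\gamma$ when there is one covariate and $m$ has at least two continuous derivatives. They require only continuity of the covariate density and of the conditional moments through which censoring enters. Their theory assumes that some subjects are followed indefinitely. In practice they classify a subject as cured once the observed time exceeds a cure threshold $\zeta$, and they raise the question of a statistical criterion for $\zeta$.

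We ask how much smoothness the root-$n$ rate needs, and whether the threshold can affect the best possible rate. A fixed threshold retains a fixed positive share of the failures, so one might expect it to affect only constants. It can in fact change the exponent.

We work with $F(t;\gamma)=1-e^{-\gamma t}$, the baseline in the numerical work of Lin and Huang (2019). The covariate lies in $[0,1]^d$ and has an unknown density bounded away from zero and infinity. The function $m$ is bounded, censoring is conditionally independent with unknown hazard $\lambda_C$, and

$$|m(x)-m(x')|\le M\|x-x'\|^s,\quad 0<s\le1,\qquad\qquad \lambda_C(t\mid x)\le Me^{-\rho t},\quad \rho>0. \tag{2}$$

Indefinite follow-up has positive probability only if the censoring hazard is integrable, and the second condition quantifies this. Put $\sigma=s/d$, and let the threshold be $\zeta=\zeta_0+a\log n$, where $a=\infty$ means that none is imposed. We show that the minimax rate for $\gamma$ is $n^{-\kappa(\gamma)+o(1)}$, where $\kappa(\gamma)=1/2$ if $\sigma\ge1/2$, and

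$$\kappa(\gamma)=\frac{2\sigma+(\rho-\sigma\gamma)_+\min(a,a^*)}{1+2\sigma},\qquad a^*=\frac{1-2\sigma}{\gamma+2\rho},\qquad\text{if }\sigma<\tfrac12. \tag{3}$$

In particular, for $\sigma<1/2$ and no threshold,

$$\kappa(\gamma)=\max\left\{\frac{2\sigma}{1+2\sigma},\ \frac{\sigma\gamma+\rho}{\gamma+2\rho}\right\}. \tag{4}$$

For a parametric baseline hazard with a smooth nonparametric covariate effect, Nielsen et al. (1998) obtained an efficient root-$n$ estimator. Ishwaran (1996) studied slower rates in a Weibull model with unobserved heterogeneity.

The first exponent in (4) has a familiar form. It is the exponent of Robins et al. (2008, 2009) for two nuisance functions of smoothness $s$ and $0$. Robins et al. (2008) also used close pairs of covariate values to avoid smoothness conditions on the design. Aronow and Lopatto (2026) and Dobriban et al. (2026) developed that approach for variance estimation.

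The second exponent in (4) tends, as $\sigma\to0$, to $\rho/(\gamma+2\rho)$, which is the tail index exponent of Hall and Welsh (1984). To our knowledge, this second exponent for $\sigma>0$, the transition at $\rho=\sigma\gamma$, and the dependence (3) on the threshold are new. The lower bound needs perturbations at several spatial scales, one for each block of follow-up time.

Section 2 describes the estimator and states the upper and lower bounds in Theorems 1–3. Section 3 evaluates them in examples, and Section 4 discusses their scope. The conditions and proofs are collected in the Appendix.

## 2 Methodology

### 2.1 Estimation

Let $Z_i=(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i<C_i)$. Both $T_i$ and the censoring time $C_i$ may be infinite. Under a cure threshold $\zeta$, a subject with $Y_i>\zeta$ is recorded as $(X_i,\infty,0)$. An estimator is any function of the recorded data, so it need not treat these subjects as truly cured.

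We take $\zeta=\zeta_0+a\log n$ with fixed $\zeta_0\ge1$ and $a\in[0,\infty]$. The requirement $\zeta_0\ge1$ only fixes the unit of time. The parameter $\gamma$ lies in $\Gamma=[\gamma_-,\gamma_+]$, and $\mathcal P$ denotes the class of laws satisfying conditions (B) in the Appendix. The symbols $\lesssim$ and $\asymp$ hide constants that depend on neither $n$ nor $P\in\mathcal P$.

The estimator uses one time window $(t,t+1]$ with $t+1\le\zeta$. Fix an integer $K\ge0$. For a trial value $g\in\Gamma$, let $\psi_g$ be the residual of the function $v\mapsto v$ after projection in $L^2[0,1]$ on

$$1,\ e^{-gv},\ \dots,\ e^{-Kgv}.$$

For $K=0$ this gives $\psi_g(v)=v-1/2$. A failure of subject $i$ is compared with the time at risk of subject $j$ through

$$\Psi_g(Z_i,Z_j)=\Delta_i\,I(t<Y_i\le t+1)\,e^{g(Y_i-t)}\int_0^1\{\psi_g(Y_i-t)-\psi_g(v)\}\,I(Y_j>t+v)\,dv. \tag{5}$$

Partition $[0,1]^d$ into cubes of side $h$, where $1/h$ is an integer, and write $x\sim x'$ for points in the same cube. The estimating function is

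$$U(g)=\frac{1}{n(n-1)h^d}\sum_{i\ne j}I(X_i\sim X_j)\,\Psi_g(Z_i,Z_j). \tag{6}$$

The next lemma expresses the bias of a pair as a product. Put $A_x(v)=P(Y>t+v\mid X=x)$ and

$$D_g(x,x')=\int_0^1\psi_gA_x\int_0^1A_{x'}-\int_0^1A_x\int_0^1\psi_gA_{x'}.$$

**Lemma 1.** *Under conditions (B),*

$$E\{\Psi_\gamma(Z_1,Z_2)+\Psi_\gamma(Z_2,Z_1)\mid X_1=x,X_2=x'\}=\gamma e^{-\gamma t}\{\theta(x)-\theta(x')\}D_\gamma(x,x'). \tag{7}$$

The factor $\theta(x)-\theta(x')$ is small when the covariates are close. The factor $D_\gamma$ is small in a late window, where little censoring occurs. The projection defining $\psi_g$ removes the first $K$ orders of the depletion of the risk set by failures. This follows the idea of higher-order orthogonal scores (Waterman and Lindsay (1996); Bonhomme et al. (2026)).

A late window also contains few failures. With $\pi_t=P(t<C\le t+1)$, Theorem 1 below bounds the resulting error by

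$$R(t,h)=h^s\{\pi_t+e^{-(K+1)\gamma t}\}+e^{\gamma t/2}\{n^{-1/2}+n^{-1}h^{-d/2}\}. \tag{8}$$

The following algorithm selects $t$ and $h$ by estimating (8). Let $\kappa_0=\min\{1/2,\,2\sigma/(1+2\sigma)\}$.

1. Split the sample into two halves. On the first half, form $U$ with $t=0$, $\psi_g(v)=v-1/2$ and $1/h=\lceil n^{2/(2s+d)}\rceil$. Let $\tilde\gamma$ minimize $|U|$ over $\Gamma$.
2. Let $\mathcal T$ be the set of integers $t\ge\log\log n$ with $t+1\le\min\{\zeta,(1-\sigma)(\log n)/\tilde\gamma\}$. Let $n_t$ count the subjects of the first half who are censored in $(t,t+1]$.
3. Define $\hat R(t,h)$ by putting $\tilde\gamma$ for $\gamma$ and $(n_t+\log n)/n$ for $\pi_t$ in (8). Let $(\hat t,\hat h)$ minimize $\hat R$ over $t\in\mathcal T$ and $1/h\in\mathbb N$.
4. If $\mathcal T$ is empty or $\hat R(\hat t,\hat h)\ge n^{-\kappa_0}$, set $\hat\gamma=\tilde\gamma$.
5. Otherwise form $U$ on the second half with $(\hat t,\hat h,K)$. Let $\hat\gamma$ minimize $|U|$ over $\{g\in\Gamma:|g-\tilde\gamma|\le1/\log n\}$.

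### 2.2 Asymptotic Properties

The first theorem concerns a given window and bandwidth, and the second concerns the algorithm.

**Theorem 1.** *Under conditions (B), there is a constant $c_0>0$ with the following property. Let $\Gamma'\subset\Gamma$ be a closed interval containing $\gamma$, and let $\check\gamma$ minimize $|U|$ over $\Gamma'$. Suppose that either*

*(i) $t=0$, $K=0$ and $h\le c_0$; or*

*(ii) $t\ge1/c_0$ and $\Gamma'$ has length at most $c_0$.*

*Then $\{E(\check\gamma-\gamma)^2\}^{1/2}\lesssim R(t,h)$.*

**Theorem 2.** *Under conditions (B), if $(K+1)\gamma_-\ge\rho$, the estimator $\hat\gamma$ of Section 2.1 satisfies*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\{|\hat\gamma-\gamma|>Ln^{-\kappa(\gamma)}\}=0.$$

The algorithm uses $s$ and $\Gamma$, but it needs only an upper bound on $\rho$. Our main result is that no estimator has a better exponent at any $\gamma<\gamma_+$.

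**Theorem 3.** *Under conditions (B), fix $\gamma_0\in[\gamma_-,\gamma_+)$, $a\in[0,\infty]$ and $\varepsilon>0$. Put $\delta=n^{-\kappa(\gamma_0)-\varepsilon}$. Then*

$$\liminf_{n\to\infty}\ \inf_{\bar\gamma}\ \sup_{P\in\mathcal P:\ \gamma\in\{\gamma_0,\gamma_0+\delta\}}P\{|\bar\gamma-\gamma|\ge\delta/2\}\ \ge\ \frac12,$$

*where the infimum is over all estimators based on the recorded data. The bound remains true if the covariate density and $\lambda_C(t\mid\cdot)$ are required to be continuous.*

Under conditions (B), Theorems 2 and 3 distinguish three cases.

- If $\sigma\ge1/2$, the root-$n$ rate holds with any of these thresholds. For one covariate, Hölder smoothness $1/2$ therefore suffices in place of two derivatives. No smaller order suffices, because $\kappa(\gamma)<1/2$ whenever $\sigma<1/2$.
- If $\sigma<1/2$ and $\rho\le\sigma\gamma$, a fixed threshold already gives the best exponent. Unlimited follow-up does not improve it.
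- If $\sigma<1/2$ and $\rho>\sigma\gamma$, every $a<a^*$ loses a power of $n$, and every $a\ge a^*$ gives the best exponent.

Lin and Huang (2019) use the largest failure time as the threshold in their data analysis. This choice retains enough of the data in all three cases.

**Corollary 1.** *Under the conditions of Theorem 2, let $\zeta$ be the largest observed failure time. Then Theorems 2 and 3 hold with the exponent for $a=\infty$.*

We outline the construction behind Theorem 3. Replacing $\gamma_0$ by $\gamma_0+\delta$ multiplies the failure hazard by $e^{-\delta t}$, after a constant is absorbed in $m$. This extra decay can be concealed by censoring low-risk subjects slightly more often than high-risk subjects. Near time $t$, censoring can act at rate at most of order $e^{-\rho t}$, so the risks must differ by about $\delta e^{\rho t}$. The Hölder condition permits such differences only over distances of at least $(\delta e^{\rho t})^{1/s}$. We therefore give each block of time its own spatial scale.

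Nearby subjects could reveal the selective censoring, because an early failure of one subject is informative about the risk of a neighbor who is censored later. We randomize the covariate density so that the selection appears in the one-point intensity of the data but cancels for small groups of nearby subjects. Matching moments of priors is a standard device (Lepski et al. (1999)), and Aronow and Lopatto (2026) match density-weighted moments by randomizing a rough design density. Here the matching must hold at every time for the failure, censoring and cure records together, and it must persist when the scales are superposed.

## 3 Examples

The following examples evaluate (3) under conditions (B).

**Example 1: $\rho=\gamma$.** This covers censoring that follows a YPT law with the same baseline as the failures and an arbitrary bounded covariate effect. For $\sigma<1/2$, the exponent without a threshold is $(1+\sigma)/3$, which exceeds $1/3$ in every dimension. The exponent with a fixed threshold is $2s/(2s+d)$, which tends to zero as $d$ grows.

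**Example 2: $\sigma=1/4$.** This covers one covariate with $s=1/4$, and four covariates with a Lipschitz effect. If $\rho=\gamma$, the exponent rises from $1/3$ to $5/12$ as $\gamma a$ rises from $0$ to $1/6$. At $\gamma a=1/12$, the threshold removes a fraction of the failures of order only $n^{-1/12}$, yet the exponent is $3/8$ rather than $5/12$.

Table 1: Minimax exponents with a fixed threshold and with no threshold. The smallest value of $\gamma a$ that attains the latter is in parentheses.

| $\sigma$ | fixed threshold | none, $\rho=\gamma/4$ | none, $\rho=\gamma$ | none, $\rho=2\gamma$ |
|---|---|---|---|---|
| $1/2$ | $1/2$ | $1/2\ (0)$ | $1/2\ (0)$ | $1/2\ (0)$ |
| $1/4$ | $1/3$ | $1/3\ (0)$ | $5/12\ (1/6)$ | $9/20\ (1/10)$ |
| $1/10$ | $1/6$ | $7/30\ (8/15)$ | $11/30\ (4/15)$ | $21/50\ (4/25)$ |

## 4 Discussion

Under conditions (B), a cure threshold can change the minimax exponent for the baseline parameter. This happens exactly when $\sigma<1/2$ and $\rho>\sigma\gamma$. In that case $a^*\log n$ is the shortest threshold of the form considered that preserves the exponent. This gives a statistical criterion for the threshold when the target is $\gamma$. We make no corresponding claim for the cure rate at a given covariate value.

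The results concern rates and do not provide limiting distributions. For $\sigma<1/2$, the bounds leave open a factor $n^{o(1)}$. The restriction $s\le1$ is immaterial for $d\le2$, where Lipschitz effects already give the root-$n$ rate. For $d\ge3$, smoothness above one is not covered. The lower bound uses the fact that the covariate density is unknown, and a known density may permit a better exponent. Finally, a change of time scale extends the results to $1-F=(1-F_*)^\gamma$ with $F_*$ known, continuous and strictly increasing, provided that the censoring condition and the threshold are expressed on the new scale. Other baseline families remain to be studied.

## 5 Appendix

**Conditions (B).** The constants $d\ge1$, $0<s\le1$, $\rho>0$, $M>1$ and $0<\gamma_-<\gamma_+<\infty$ are fixed. Distances in $[0,1]^d$ use the maximum norm.

- (B1) Model (1) holds with $F(t;\gamma)=1-e^{-\gamma t}$ and $\gamma\in\Gamma$.
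- (B2) $|m(x)|\le M$ and $|m(x)-m(x')|\le M\|x-x'\|^s$ on $[0,1]^d$.
- (B3) $X$ has a density $f_X$ on $[0,1]^d$ with $1/M\le f_X\le M$.
- (B4) $T$ and $C$ are independent given $X$. Moreover, $P(C>t\mid X=x)=\exp\{-\int_0^t\lambda_C(v\mid x)\,dv\}$ for a measurable function with $0\le\lambda_C(t\mid x)\le Me^{-\rho t}$.

These conditions imply $P(Y=\infty\mid X)\ge\exp(-e^M-M/\rho)$. In particular, $A_x(v)$ is bounded away from zero.

**Proof of Lemma 1**

Put $u=e^{-\gamma t}$. Given $X=x$, the density of an observed failure at time $t+v$ is $\theta(x)\gamma ue^{-\gamma v}A_x(v)$. Hence

$$E\{\Psi_g(Z_1,Z_2)\mid X_1=x,X_2=x'\}=\gamma u\,\theta(x)\{D_g(x,x')+G_g(x,x')\}, \tag{9}$$

where

$$G_g(x,x')=\int_0^1\!\!\int_0^1\{e^{(g-\gamma)v}-1\}\{\psi_g(v)-\psi_g(v')\}A_x(v)A_{x'}(v')\,dv\,dv'.$$

Since $G_\gamma=0$ and $D_g(x',x)=-D_g(x,x')$, equation (7) follows. ∎

**Proof of Theorem 1**

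The functions $v,1,e^{-gv},\dots,e^{-Kgv}$ are linearly independent for each $g$ in the compact set $\Gamma$. Thus $\psi_g$ and $\partial_g\psi_g$ are uniformly bounded. Also $\int\psi_g=0$ and $\int v\psi_g(v)\,dv=\int\psi_g^2\gtrsim1$.

Let $\Pi$ be the measure with density $h^{-d}I(x\sim x')f_X(x)f_X(x')$. It is symmetric, its total mass lies in $[1/M,M]$, and its marginal densities are at most $Mf_X$. By (9), $\bar U(g)=EU(g)$ satisfies

$$\bar U(g)=\gamma u\int\theta(x)\{D_g(x,x')+G_g(x,x')\}\,d\Pi.$$

*The term $D_g$.* We have

$$A_x(v)=e^{-\theta(x)}\exp\{\theta(x)ue^{-\gamma v}\}\,P(C>t+v\mid X=x).$$

Replace the last factor by its value at $v=0$, replace $e^{-\gamma v}$ by $e^{-gv}$, and truncate the exponential series after order $K$. The resulting function is orthogonal to $\psi_g$. The errors from these three replacements give

$$\Big|\int\psi_gA_x\Big|\lesssim P(t<C\le t+1\mid X=x)+u|g-\gamma|+u^{K+1}.$$

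By antisymmetry and (B2),

$$\Big|\int\theta(x)D_g\,d\Pi\Big|=\frac12\Big|\int\{\theta(x)-\theta(x')\}D_g\,d\Pi\Big|\lesssim h^s\{\pi_t+u^{K+1}+u|g-\gamma|\}. \tag{10}$$

*The term $G_g$.* Let $g\ne\gamma$. In case (i),

$$\frac{G_g(x,x')+G_g(x',x)}{g-\gamma}=\iint\frac{e^{(g-\gamma)v}-e^{(g-\gamma)v'}}{g-\gamma}\,(v-v')A_x(v)A_{x'}(v')\,dv\,dv'\gtrsim1.$$

Furthermore, $|G_g|\lesssim|g-\gamma|$, and $|\theta(x)-\theta(x')|\lesssim h^s$ when $x\sim x'$. In case (ii), $A_x(v)=A_x(0)+O(u+e^{-\rho t})$, and so

$$\frac{G_g(x,x')}{g-\gamma}=A_x(0)A_{x'}(0)\int\psi_g^2+O(u+e^{-\rho t}+|g-\gamma|).$$

In both cases, a sufficiently small $c_0$ gives $|\int\theta(x)G_g\,d\Pi|\gtrsim|g-\gamma|$ for $g\in\Gamma'$. It also makes $h^su$ small enough to absorb the last term of (10). With $b=h^s(\pi_t+u^{K+1})$, we obtain

$$|\bar U(\gamma)|\lesssim ub,\qquad |g-\gamma|\lesssim u^{-1}|\bar U(g)|+b\quad(g\in\Gamma'). \tag{11}$$

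*The random error.* The kernel of the U-statistic (6) and its derivative in $g$ are bounded by a constant times

$$h^{-d}I(X_1\sim X_2)\,\Delta_1I(t<Y_1\le t+1).$$

This envelope has second moment $O(uh^{-d})$. Its conditional expectations given $Z_1$ and given $Z_2$ have second moments $O(u)$. Hence $U(g)$ and $\partial_gU(g)$ both have variance $O\{u(n^{-1}+n^{-2}h^{-d})\}$.

Let $S=\sup_\Gamma|U-\bar U|$. The inequality $\sup_\Gamma\varphi^2\lesssim\int_\Gamma\{\varphi^2+(\varphi')^2\}$ gives

$$ES^2\lesssim u(n^{-1}+n^{-2}h^{-d}).$$

Since $|U(\check\gamma)|\le|U(\gamma)|$, we have $|\bar U(\check\gamma)|\le|\bar U(\gamma)|+2S$. Now (11) gives $|\check\gamma-\gamma|\lesssim b+S/u$, which proves the theorem. ∎

**Proof of Theorem 2**

All bounds in this proof are uniform over $\mathcal P$. Theorem 1(i) gives $E(\tilde\gamma-\gamma)^2\lesssim n^{-2\kappa_0}$.

The count $n_t$ is binomial. Its mean is comparable to $n\pi_t$, because $P(T=\infty\mid X)$ is bounded below. Bernstein's inequality gives

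$$P\{|n_t-En_t|>(En_t+\log n)/2\}\le2n^{-c}$$

for an absolute constant $c>0$. Only $O(\log n)$ integers $t$ can belong to $\mathcal T$. Thus, with probability tending to one, $|\tilde\gamma-\gamma|\le1/\log n$ and $n_t+\log n\asymp n\pi_t+\log n$ for all $t\in\mathcal T$. This event depends only on the first half of the sample. On it, $e^{\tilde\gamma t}\asymp e^{\gamma t}$ and hence $\hat R(t,h)\asymp R(t,h)$ for all $t\in\mathcal T$ and all $h$.

We claim that on this event, for large $n$,

$$\min\{n^{-\kappa_0},\ \hat R(\hat t,\hat h)\}\lesssim n^{-\kappa(\gamma)}, \tag{12}$$

where the second entry is infinite if $\mathcal T$ is empty. This is immediate if $\kappa(\gamma)=\kappa_0$. Otherwise $\sigma<1/2$, $\rho>\sigma\gamma$ and $a>0$. Put $a_1=\min(a,a^*)$ and take

$$t=\lfloor a_1\log n\rfloor,\qquad h^d\asymp n^{-\{2-(\gamma+2\rho)a_1\}/(1+2\sigma)}.$$

The number $a_1$ is bounded away from zero on $\Gamma$, and $\gamma a_1\le1-2\sigma$. Hence $t\in\mathcal T$ for large $n$. Since $a_1\le a^*$, we have $nh^d\lesssim1$. Also $\pi_t+e^{-(K+1)\gamma t}\lesssim e^{-\rho t}$. Therefore

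$$R(t,h)\lesssim h^se^{-\rho t}+e^{\gamma t/2}n^{-1}h^{-d/2}\asymp n^{-\{2\sigma+(\rho-\sigma\gamma)a_1\}/(1+2\sigma)},$$

which proves (12).

If the algorithm stops at step 4, the minimum in (12) is $n^{-\kappa_0}$, which is the order of the error of $\tilde\gamma$. If it reaches step 5, the minimum is $\hat R(\hat t,\hat h)$. Theorem 1(ii), applied conditionally on the first half, then bounds the conditional root mean squared error by a constant times this minimum. Markov's inequality completes the proof. ∎

The proof of Theorem 3 uses the following comparison of mixed Poisson processes. Here $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$ and $p^{\otimes k}(z_1,\dots,z_k)=\prod_ip(z_i)$.

**Lemma 2.** *Let $\nu$ be a probability measure, $0<\mu\le1$ and $N\ge2$. Let $p$ and $p'$ be random functions with values in $[1,c_1]$. Let $\mathbb P$ and $\mathbb P'$ be the laws of point processes that are conditionally Poisson with intensities $\mu p\,d\nu$ and $\mu p'\,d\nu$. Suppose that $Ep=Ep'$ and*

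$$\|Ep^{\otimes k}-E(p')^{\otimes k}\|_{L^2(\nu^k)}\le D,\qquad 2\le k\le N.$$

*Then $H^2(\mathbb P,\mathbb P')\lesssim\mu^2D^2+\mu^{N+1}$, with a constant depending only on $c_1$ and $N$.*

**Proof of Lemma 2**

Let $E_0$ denote expectation under the Poisson process with intensity $\mu\nu$. The conditional likelihood ratio with respect to this process is

$$\Lambda_p=\exp\Big\{-\mu\int(p-1)\,d\nu\Big\}\prod_ip(z_i)\ge e^{-c_1}.$$

For fixed $p$ and $q$, we have $E_0\Lambda_p\Lambda_q=\exp\{\mu\int(p-1)(q-1)\,d\nu\}$. Expanding this exponential gives

$$H^2\le e^{c_1}E_0(E\Lambda_p-E\Lambda_{p'})^2=e^{c_1}\sum_{k\ge1}\frac{\mu^k}{k!}\,\|E(p-1)^{\otimes k}-E(p'-1)^{\otimes k}\|^2.$$

The norm vanishes for $k=1$. For $2\le k\le N$ it is at most $2^kD$, by expansion of the tensor power. For every $k$ it is at most $c_1^k$. Summing proves the lemma. ∎

**Proof of Theorem 3**

Write $\gamma=\gamma_0$, $\kappa=\kappa(\gamma_0)$ and $\ell=\log n$. Constants may depend on $\varepsilon$, and $n$ is large. A dot denotes the almost-everywhere derivative in time. We assume $\sigma<1/2$ until the end of Step 5.

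*Step 1: Time blocks and spatial scales.* Let $a_0=\min\{a,(1-2\kappa)/\gamma\}$. Then

$$2\sigma+(\rho-\sigma\gamma)_+a_0=(1+2\sigma)\kappa,\qquad \rho a_0\le\kappa-\sigma. \tag{13}$$

The equality is immediate if $\rho\le\sigma\gamma$. Otherwise (3) gives $\kappa\le(1-\gamma a^*)/2$, with equality when $a\ge a^*$. Thus $a_0=\min(a,a^*)$, and the equality again follows from (3). For the inequality, use $\gamma a_0\le1-2\kappa$ to get

$$\rho a_0\le(\rho-\sigma\gamma)_+a_0+\sigma(1-2\kappa)=\kappa-\sigma.$$

Set

$$\beta=\frac{\varepsilon}{2(\rho+\sigma\gamma)},\qquad \tau=(a_0+\beta)\ell,\qquad J=\Big\lceil\frac{a_0+\beta}{\beta}\Big\rceil,\qquad t_j=\frac{j\tau}{J}.$$

The number $J$ does not depend on $n$, and each block $I_j=(t_{j-1},t_j]$ has length at most $\beta\ell$. For $1\le j\le J$, define

$$u_j=e^{-\gamma t_{j-1}},\qquad \alpha_j=\delta e^{\rho t_j}\ell^2,\qquad \frac1{h_j}=\lfloor(\alpha_j\ell^3)^{-1/s}\rfloor,\qquad z_j(t)=-\frac{\delta}{\alpha_j}\,\big|I_j\cap[0,t]\big|.$$

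By (13), $\delta e^{\rho\tau}\le n^{-\sigma-\varepsilon/2}$. It follows that $h_j^s\asymp\delta e^{\rho t_j}\ell^5$ and $(nh_j^d)^\sigma\lesssim\ell^5n^{-\varepsilon/2}$. By (13) again,

$$(n^2h_j^d\delta^2u_j)^\sigma\lesssim\ell^5n^{2\sigma}\delta^{1+2\sigma}e^{(\rho-\sigma\gamma)t_j}n^{\sigma\gamma\beta}\le\ell^5n^{-\varepsilon+(\rho+\sigma\gamma)\beta}=\ell^5n^{-\varepsilon/2}.$$

Since $\sigma<1/2$, for large $n$ we have

$$\delta e^{\rho\tau}\le n^{-\sigma},\qquad nh_j^d\le n^{-\varepsilon},\qquad n^2h_j^d\delta^2u_j\le n^{-\varepsilon}. \tag{14}$$

*Step 2: A family of priors.* For each $j$, partition $[0,1]^d$ into cubes of side $h_j$, called the cubes of level $j$. Cubes of different levels are regarded as distinct. For $Q$ of level $j$, write $\alpha_Q=\alpha_j$, $z_Q=z_j$ and $I_Q=I_j$, and put

$$\phi_Q(x)=\{1-2\operatorname{dist}(x,Q)/h_j\}_+,\qquad Q^*=\{x\in[0,1]^d:\phi_Q(x)>0\}.$$

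Color the cubes of each level with $2^d$ colors, according to the parities of their grid coordinates. The sets $Q^*$ of one level and one color are disjoint.

Fix an integer $N>\max(2,1/\varepsilon)$. Let $V$ be uniform on $[1-\iota,1+\iota]$, where the small constant $\iota>0$ is chosen below. The moment matrix of $V$ is nonsingular, so there is a polynomial $\omega$ with

$$E\{V^k\omega(V)\}=I(k=1),\qquad 0\le k\le N. \tag{15}$$

Let $\bar\omega$ be the maximum of $|\omega|$ on the support of $V$.

We define a prior for each set $\mathcal A$ of cubes, whose members are called *active*. Each cube carries variables $(\xi_Q,V_Q,W_Q,\eta_Q)$, independently of the other cubes. The first three are independent, $\xi_Q$ has density $\frac12e^{-|y|}$, and $V_Q$ and $W_Q$ are copies of $V$. Given these three, the sign $\eta_Q\in\{-1,1\}$ has mean $\omega(V_Q)/\bar\omega$ if $Q$ is active and mean $0$ otherwise. Define

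$$m(x)=\sum_Q\alpha_Q\phi_Q(x)\chi(\xi_Q),\qquad \chi(y)=\max\{-\ell^2,\min(y,\ell^2)\},$$

$$\log\vartheta(t,x)=m(x)+\sum_{Q\in\mathcal A:\,x\in Q}\alpha_Q\{\chi(\xi_Q+z_Q(t))-\chi(\xi_Q)\}.$$

Thus, for $x\in Q$, activating $Q$ replaces $\xi_Q$ by $\xi_Q+z_Q(t)$ in $\vartheta$. Next put

$$L_Q(t)=e^{|\xi_Q|-|\xi_Q+z_Q(t)|},\qquad B_Q(t,x)=\exp\int_{I_Q\cap[0,t]}e^{-\gamma v}\dot\vartheta(v,x)\,dv,$$

$$R_Q(t)=1+\bar\omega\eta_Q\{L_Q(t)-1\},\qquad \tilde R_Q(t,x)=1+\omega(W_Q)\{B_Q(t,x)-1\}.$$

The failure hazard $\lambda_T$, the censoring survival function $S_C$ and the unnormalized covariate density $w$ are

$$\begin{aligned}
\lambda_T(t\mid x)&=\vartheta(t,x)\,\gamma e^{-\gamma t},\\
S_C(t\mid x)&=\exp\Big(-\int_0^te^{-\rho v}dv\Big)\prod_{Q:\,x\in Q}R_Q(t)\prod_{Q\in\mathcal A:\,x\in Q}\tilde R_Q(t,x),\\
w(x)&=e^{\vartheta(0,x)-1}\prod_{Q:\,x\in Q^*}V_QW_Q.
\end{aligned} \tag{16}$$

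Let $S_T(t\mid x)=\exp\{-\int_0^t\lambda_T(v\mid x)\,dv\}$, and take $T$ and $C$ conditionally independent. The following bounds are uniform in $\mathcal A$ and in the latent variables.

The level-$j$ part of $m$ has supremum $O(\alpha_j\ell^2)$ and Lipschitz constant $O(\alpha_j\ell^2/h_j)$. Its Hölder constant is therefore $O(\alpha_j\ell^2h_j^{-s})=O(1/\ell)$. Thus the Hölder norm of $m$ tends to zero, and $\vartheta\to1$ uniformly.

We have $|z_Q|\lesssim1/\ell$, $|\dot z_Q(t)|\le e^{-\rho t}/\ell^2$ and $|\dot\vartheta|\lesssim\delta$. Hence, for $Q$ of level $j$,

$$|B_Q-1|\lesssim\delta u_j,\qquad |\dot B_Q(t,x)|\lesssim\delta e^{-\gamma t}I(t\in I_j). \tag{17}$$

By (14), all the factors $R_Q$ and $\tilde R_Q$ equal $1+o(1)$ and have derivatives $o(e^{-\rho t})$. They equal one at $t=0$. So $S_C$ is a survival function with hazard $e^{-\rho t}\{1+o(1)\}$, and (B4) holds.

Each $x$ belongs to at most $2^dJ$ sets $Q^*$. Choose $\iota$ so that $1/M_1\le w\le M_1$ for large $n$, where $M_1=\min(\sqrt M,3/2)$. Then $f_X=w/\int w$ satisfies (B3). In particular, when $\mathcal A=\emptyset$, every realization belongs to $\mathcal P$ and has baseline parameter $\gamma$.

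Given the latent variables, generate a Poisson process of covariates with intensity $2nw(x)\,dx$, and attach outcomes $(Y,\Delta)$ according to (16). Let $\mathbb P_{\mathcal A}$ be the unconditional law of this process. No threshold is applied yet.

Let $\nu_0$ be the measure on outcomes with density $e^{-\gamma t}$ on failure times, density $e^{-\rho t}$ on finite censoring times, and unit mass at $Y=\infty$. The conditional outcome density with respect to $\nu_0$ has the three components

$$e^{\gamma t}\lambda_TS_TS_C,\qquad -e^{\rho t}S_T\dot S_C,\qquad S_T(\infty)S_C(\infty). \tag{18}$$

They are linear in $S_C$ and bounded away from zero and infinity. Suppose that two such laws have failure hazards differing by $e_T$ and censoring hazards differing by $e_C$. Their products $S_TS_C$ differ by at most $\int(|e_T|+|e_C|)$. By the Cauchy–Schwarz inequality, the squared $L^2(\nu_0)$ distance between their densities is at most a constant times

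$$\int_0^\infty e^{\gamma t}e_T(t)^2\,dt+\int_0^\infty e^{\rho t}e_C(t)^2\,dt. \tag{19}$$

*Step 3: Exact matching of the one-point intensity.* Starting from $\mathcal A=\emptyset$, activate the cubes one color at a time, **from level $J$ down to level $1$**. There are $2^dJ$ stages. Consider a stage at level $j$, and condition on the variables of all cubes other than those being activated. These variables have the same law before and after the stage.

Conditionally, the restrictions of the process to the sets $Q^*$ of this stage and to the complement of their union are independent. The law on the complement does not change. It therefore suffices to compare the two laws on one set $Q^*$. We drop the subscript $Q$ from its variables and functions.

We first show that the mean intensities agree. At $x\in Q^*\setminus Q$, the expressions in (16) depend neither on $\eta$ nor on whether $Q$ is active, so the assertion holds there.

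Fix $x\in Q$, and let $A(t)=wS_TS_C$ be the intensity of subjects at risk, divided by $2n$. The corresponding intensities of failure, censoring and cure are

$$\lambda_TA,\qquad -\dot A-\lambda_TA,\qquad A(\infty).$$

It is enough to match $EA(t)$ and $E\{\lambda_T(t)A(t)\}$ for all $t$.

When $Q$ is inactive and $\xi=y$, write the failure hazard as $\lambda(t;y)$ and write $A(t)=VWR(t)\Phi(t;y)$. We claim that when $Q$ is active,

$$\lambda_T(t)=\lambda(t;\xi+z(t)),\qquad A(t)=\frac{VWR(t)\tilde R(t)}{B(t)}\,\Phi(t;\xi+z(t)). \tag{20}$$

The first identity follows from the definition of $\vartheta$. For the second, let $\theta_y$ be the value of $e^{m(x)}$ at $\xi=y$. By the order of activation, every other active cube containing $x$ has level greater than $j$. Its shift is zero and its factor $\tilde R$ equals one up to time $t_j$. Thus, for $t\le t_j$,

$$\Phi(t;y)=c(t)\exp(\theta_ye^{-\gamma t}),$$

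where $c(t)$ depends only on the conditioned variables. When $Q$ is active, integration by parts gives, for $t\le t_j$,

$$e^{\vartheta(0)}S_T(t)=\exp\Big\{\vartheta(t)e^{-\gamma t}-\int_0^te^{-\gamma v}\dot\vartheta(v)\,dv\Big\}=\frac{\exp\{\theta_{\xi+z(t)}e^{-\gamma t}\}}{B(t)}.$$

This proves (20) for $t\le t_j$. After $t_j$, the functions $z,R,\tilde R$ and $B$ are constant. The ratio $A(t)/A(t_j)$ then depends on $\xi$ and on the state of $Q$ only through $\vartheta$ on $[t_j,\infty)$. On that interval, activation simply replaces $\xi$ by $\xi+z(t_j)$. So (20) holds for all $t$.

When $Q$ is inactive, $E(VWR\mid\xi)=1$. When it is active, $(V,\eta)$ and $W$ are independent given $\xi$, and (15) gives

$$E(VR\mid\xi)=1+(L-1)E\{V\omega(V)\}=L,\qquad E(W\tilde R\mid\xi)=B.$$

The function $L(t)$ is the ratio of the density of $\xi$ at $\xi+z(t)$ to its density at $\xi$. A change of variables therefore shows that the mean of $A(t)$ in the active state is

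$$E\{L(t)\Phi(t;\xi+z(t))\}=E\Phi(t;\xi),$$

which is its mean in the inactive state. The same calculation applies with $\lambda\Phi$ in place of $\Phi$. The mean intensities agree.

*Step 4: Two or more points in one set $Q^*$.* Let $\nu$ be the probability measure proportional to $dx\,d\nu_0$ over $Q^*$, and use $L^2$ norms for $\nu$ and its powers. The inactive and active intensities can be written as $\mu p\,d\nu$ and $\mu p'\,d\nu$, where $\mu\asymp nh_j^d$ and $1\le p,p'\le c_1$ for a constant $c_1$. By linearity of (18) in $S_C$,

$$p=VWp_0,\qquad p'=VW\{p_1+\omega(W)r\}.$$

Here $p_1$ corresponds to the active state with the factor $\tilde R$ of $Q$ omitted, and $r$ is obtained by putting $B-1$ in place of that factor. Outside $Q$, we have $p_1=p_0$ and $r=0$. The functions $p_0,p_1,r$ depend on $(\xi,\eta)$ but not on $(V,W)$.

By (14), (17) and (18),

$$\|r\|^2\lesssim\delta^2u_j^2+\delta^2\int_{I_j}e^{(\rho-2\gamma)t}\,dt\lesssim\delta^2u_j^2e^{\rho\tau}\le\delta u_j^2. \tag{21}$$

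We next compare $p_1$ and $p_0$ at the same $(\xi,\eta)$. Their covariate weights agree, and their failure hazards differ by

$$|e_T(t)|\lesssim\delta\ell e^{-\gamma t}I(t>t_{j-1}).$$

Their censoring hazards differ only through the factors $\tilde R_{Q'}$ of levels greater than $j$. After $t_j$, activation of $Q$ multiplies $\vartheta(\cdot,x)$ by a number $q=1+O(\delta\ell)$ that does not depend on time. It therefore replaces $y(t)=\log B_{Q'}(t,x)$ by $qy(t)$. The contribution of $\tilde R_{Q'}$ to the censoring hazard becomes

$$-\frac{\omega(W_{Q'})\,q\dot y\,e^{qy}}{1+\omega(W_{Q'})(e^{qy}-1)}.$$

Its derivative in $q$ is $O(|\dot y|)=O(\delta e^{-\gamma t})$. Hence

$$|e_C(t)|\lesssim\delta^2\ell e^{-\gamma t}I(t_j<t\le\tau).$$

Now (14) and (19) yield

$$\|p_1-p_0\|^2\lesssim\delta^2\ell^2u_j(1+\delta^2e^{\rho\tau})\lesssim\delta^2\ell^2u_j. \tag{22}$$

Let $E^\circ$ denote expectation when $\eta$ is an independent symmetric sign. The active law of the latent variables has density $1+\eta\,\omega(V)/\bar\omega$ with respect to this law. For $2\le k\le N$, the term containing $\omega(V)$ integrates to zero against $V^k$, by (15). Thus

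$$E(p')^{\otimes k}=EV^k\cdot E^\circ\big[W^k\{p_1+\omega(W)r\}^{\otimes k}\big].$$

Expand the tensor power. The terms with exactly one factor $r$ vanish, since $E\{W^k\omega(W)\}=0$. The terms with two or more such factors have norm $O(\sup_{\xi,\eta}\|r\|^2)$. The remaining term is $EV^k\,EW^k\,E^\circ p_1^{\otimes k}$, whereas $Ep^{\otimes k}=EV^k\,EW^k\,E^\circ p_0^{\otimes k}$. By (21) and (22),

$$\|E(p')^{\otimes k}-Ep^{\otimes k}\|\lesssim\sup_{\xi,\eta}\{\|p_1-p_0\|+\|r\|^2\}\lesssim\delta\ell\sqrt{u_j},\qquad 2\le k\le N.$$

Together with Step 3, this verifies the hypotheses of Lemma 2. Squared Hellinger distance is subadditive over independent components, and the stage has at most $h_j^{-d}$ cubes. The conditional squared Hellinger distance for the stage is therefore at most a constant times

$$n^2h_j^d\delta^2\ell^2u_j+n(nh_j^d)^N\le\ell^2n^{-\varepsilon}+n^{1-N\varepsilon}\longrightarrow0.$$

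This bound is uniform in the conditioned variables. Total variation is at most Hellinger distance. Averaging over the conditioned variables and adding the $2^dJ$ stages, we obtain

$$\operatorname{TV}(\mathbb P_\emptyset,\mathbb P_{\mathrm{all}})\longrightarrow0, \tag{23}$$

where $\mathbb P_{\mathrm{all}}$ is the law with every cube active.

*Step 5: The alternative parameter.* The number of cubes is polynomial in $n$, so the event $\Omega=\{\max_Q|\xi_Q|\le\ell^2-1\}$ has probability tending to one. On $\Omega$, the truncation $\chi$ has no effect. With every cube active,

$$\vartheta(t,x)=\exp\Big\{m(x)+\sum_j\alpha_jz_j(t)\Big\}=e^{m(x)}e^{-\delta\min(t,\tau)}.$$

Define a final law $\mathbb P_1$ by multiplying the failure hazard by $e^{-\delta(t-\tau)_+}$, leaving $w$ and $S_C$ unchanged. On $\Omega$, the failure hazard becomes $e^{m(x)}\gamma e^{-(\gamma+\delta)t}$. This is model (1) with baseline parameter $\gamma+\delta$ and covariate effect $m+\log\{\gamma/(\gamma+\delta)\}$. By Step 2, these realizations belong to $\mathcal P$ for large $n$.

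If $a_0=a$, then $\tau>\zeta$ for large $n$, and the last modification does not change the law of the recorded data. Otherwise $\gamma a_0=1-2\kappa$. The squared Hellinger distance between Poisson processes with intensities $\nu_1$ and $\nu_2$ is at most $\int(\sqrt{d\nu_1}-\sqrt{d\nu_2})^2$. Conditionally on all latent variables, (19) thus bounds the squared Hellinger distance for the last modification by a constant times

$$n\delta^2\int_\tau^\infty(t-\tau)^2e^{-\gamma t}\,dt\lesssim n\delta^2e^{-\gamma\tau}\le n^{-2\varepsilon}.$$

In either case, (23) shows that the laws of the recorded data under $\mathbb P_\emptyset$ and $\mathbb P_1$ have total variation distance tending to zero.

If $\sigma\ge1/2$, use no cubes and take $\tau=0$. The last display then gives the same conclusion, since $\delta=n^{-1/2-\varepsilon}$.

*Step 6: Return to $n$ observations.* Given the latent variables, the Poisson sample size has mean $2n\int w\ge4n/3$. It is at least $n$ with probability tending to one, uniformly. On that event, $n$ points selected at random without replacement are conditionally independent, with covariate density $w/\int w$.

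Apply any estimator $\bar\gamma$ to these points, and decide for $\mathbb P_1$ if $\bar\gamma\ge\gamma+\delta/2$. By Step 5, the two error probabilities of this test sum to at least $1-o(1)$. Each is at most the supremum in Theorem 3 plus $o(1)$. This proves the lower bound.

For the assertion about continuity, extend $f_X$ and $\lambda_C(t\mid\cdot)$ periodically and convolve them in $x$ with a continuous approximate identity. This preserves (B3) and (B4). The convolutions converge in $L^1(dx)$ and $L^1(dt\,dx)$, respectively. For fixed $n$, the laws of the sample therefore converge in total variation, with $\gamma$ and $m$ unchanged. Requiring continuity does not alter the supremum. ∎

**Proof of Corollary 1**

The recorded data are a function of the data without a threshold, so the lower bound for $a=\infty$ applies.

Under conditions (B), a subject has an observed failure after time $t$ with probability at least a constant times $e^{-\gamma t}$. The largest failure time therefore exceeds $(1-\sigma/2)(\log n)/\gamma$ with probability at least $1-\exp(-cn^{\sigma/2})$, for a constant $c>0$. By consistency of $\tilde\gamma$, it exceeds both $1$ and $(1-\sigma)(\log n)/\tilde\gamma$ with probability tending to one, uniformly over $\mathcal P$. On that event, the algorithm returns the same value as with $a=\infty$. ∎
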